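# On the termination of a Newtonian penalty–barrier method when Lagrange multipliers do not exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Martínez, Santos and Svaiter proved that a Newtonian penalty–barrier method for smooth nonlinear programming meets an approximate KKT stopping criterion without constraint qualifications, provided that its iterates are bounded and infinitely many outer iterates are almost feasible. We give a short, self-contained proof of this theorem, including the finite termination of the subproblems. The argument adapts a classical device from trust-region theory: an endless inner loop would trace a path of finite length, so the line search needs to be examined near one point only. No subsequences, case distinction on the step sizes, or uniform continuity estimates are required. The same argument shows that boundedness of the iterates may be replaced by a lower bound on their objective values.

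**Keywords:** constrained optimization; penalty–barrier methods; sequential optimality conditions; stopping criteria; backtracking

**AMS Subject Classification:** 90C30; 90C46; 90C51

## 1. Introduction

A nonlinear programming code usually reports success when the Karush–Kuhn–Tucker (KKT) conditions hold up to a tolerance. The test makes sense even for degenerate problems, because arbitrarily close to any local minimizer there are points that pass it with suitable multipliers [2,5]. Whether a given algorithm produces such points and multipliers is a separate matter.

Andreani, Martínez, Santos and Svaiter [4] studied this question for two Newtonian methods. For the Newton–Lagrange method they showed that the KKT residual may have a nonzero limit although the primal iterates converge to the solution. Further examples appear in [3]. For a penalty–barrier method modelled on [16] they proved that the test is eventually passed, if the iterates are bounded and infinitely many outer iterates are almost feasible [4, Theorem 4.4]. This positive theorem is our subject. A related result for a regularized interior point method, in which the subproblems are left to an external solver, may be found in [8].

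The work in the theorem lies in showing that each subproblem is solved in finitely many iterations. The proof in [4] follows the limit-point pattern of [7, Proposition 1.2.1]. It extracts a convergent subsequence, distinguishes whether or not the step sizes stay away from zero, bounds the directions, and passes to the limit in a rejected Armijo inequality. A variant that freezes the trial step is used in [10]. The other usual approach bounds the steps from below by means of a Lipschitz constant or a modulus of continuity of the gradient [6,11,14]. For a barrier function, this requires first confining the iterates and the short trial steps to a compact set away from the boundary.

We avoid both constructions. While the subproblem test fails, each step lowers the merit function by at least a fixed multiple of its length. If this went on forever, the whole sequence would converge, and continuity of the gradient at its limit would contradict the backtracking rule.

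The ingredients are classical. Summing step lengths when the gradient stays away from zero is an idea from the trust-region analyses of Powell [15] and Moré [12], and finite-length arguments for line searches appear in [1]. The mean value theorem is applied to a rejected step as in [4,7]. Our contribution is the shorter proof obtained by combining these ideas, together with a weaker hypothesis. We do not claim a new principle for line searches.

Section 2 recalls the stopping criterion and the penalty–barrier function. Section 3 describes the algorithm and proves the theorem. In Section 4 we replace boundedness of the iterates by a lower bound on their objective values. Section 5 contains the conclusions.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{R}^n_{++}$ for the open positive orthant and $\mathbf e$ for the vector of ones. The columns of $\nabla h(x)$ are the gradients $\nabla h_i(x)$. The matrices $X, Z, X_k, Z_k$ are diagonal, with diagonals $x, z, x^k, z^k$.

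## 2. Background

The problem is

$$\text{Minimize } f(x)\quad\text{subject to } h(x)=0,\quad x\ge 0, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ and $h:\mathbb{R}^n\to\mathbb{R}^m$ are twice continuously differentiable. Second derivatives serve only to form the Newton matrix. No constraint qualification is assumed.

For a tolerance $\varepsilon>0$, a triple $(x,\lambda,z)\in\mathbb{R}^n_{++}\times\mathbb{R}^m\times\mathbb{R}^n_{++}$ meets the stopping criterion of [4] if

$$E(x,\lambda,z)\equiv\max\{\|\nabla f(x)+\nabla h(x)\lambda-z\|_\infty,\ \|h(x)\|_\infty,\ \|XZ\mathbf e\|_\infty\}\le\varepsilon. \tag{2}$$

For $\rho,\mu>0$, let

$$\Phi_{\rho,\mu}(x)=f(x)+\frac{\rho}{2}\|h(x)\|^2-\mu\sum_{i=1}^n\log x_i \tag{3}$$

on $\mathbb{R}^n_{++}$, and let $\Phi_{\rho,\mu}=\infty$ elsewhere. Since $f$ and $h$ are continuous on $\mathbb{R}^n$, this function is bounded below on bounded sets and tends to $\infty$ at every boundary point of the orthant.

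The multiplier estimates

$$\lambda=\rho h(x),\qquad z=\mu X^{-1}\mathbf e \tag{4}$$

satisfy $\nabla f(x)+\nabla h(x)\lambda-z=\nabla\Phi_{\rho,\mu}(x)$ and $XZ\mathbf e=\mu\mathbf e$. For these multipliers, therefore,

$$E(x,\lambda,z)=\max\{\|\nabla\Phi_{\rho,\mu}(x)\|_\infty,\ \|h(x)\|_\infty,\ \mu\}. \tag{5}$$

## 3. The penalty–barrier method and its stopping criterion

The following is Algorithm 1 of [4], with the Newton system in condensed form and the backtracking rule made explicit. We abbreviate

$$\Phi_j=\Phi_{\rho_j,\mu_j},\qquad \delta_j=10\max\{\mu_j,1/\rho_j\},\qquad \tau_j=\max\{0.99,1-\mu_j\}.$$

**Algorithm 1.** The data are $x^0,z^0\in\mathbb{R}^n_{++}$, $\lambda^0\in\mathbb{R}^m$, positive numbers $\varepsilon,\mu_0,\rho_0,\theta_0$, bounds $0<\beta_0^{\min}\le1\le\beta_0^{\max}$, and factors $0<\sigma_1\le\sigma_2<1$.

*Step 1. (Start)* Put $j=k=0$.

*Step 2. (Subproblem test)* If

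$$\|\nabla\Phi_j(x^k)\|_\infty\le\delta_j, \tag{6}$$

put $k(j)=k$, overwrite $(\lambda^k,z^k)$ by (4) evaluated at $(x^k,\rho_j,\mu_j)$, and proceed to Step 3. Otherwise proceed to Step 5.

*Step 3. (Stopping test)* Stop if $(x^k,\lambda^k,z^k)$ satisfies (2).

*Step 4. (Parameters)* Put

$$\mu_{j+1}=\min\{\mu_j/5,\mu_j^{1.5}\},\qquad \rho_{j+1}=\max\{5\rho_j,\rho_j^{1.5}\}. \tag{7}$$

Choose $0<\theta_{j+1}\le\theta_j$, $0<\beta_{j+1}^{\min}\le\beta_j^{\min}$ and $\beta_{j+1}^{\max}\ge\beta_j^{\max}$. Increase $j$ by one.

*Step 5. (Newton direction)* Let $g^k=\nabla\Phi_j(x^k)$ and $d^k=-M_k^{-1}g^k$, where

$$M_k=\nabla^2f(x^k)+\sum_{i=1}^m\lambda_i^k\nabla^2h_i(x^k)+X_k^{-1}Z_k+\rho_j\nabla h(x^k)\nabla h(x^k)^{\mathrm T}+c_kI.$$

Here $c_k>0$ is chosen so that $M_k$ is nonsingular and $d^k$ is a descent direction if $g^k\ne0$. Every large $c_k$ qualifies, since it makes $M_k$ positive definite. Put

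$$\lambda^+=\rho_j[h(x^k)+\nabla h(x^k)^{\mathrm T}d^k],\qquad z^+=X_k^{-1}(\mu_j\mathbf e-Z_kd^k).$$

*Step 6. (Safeguards)* If $d^k=0$, overwrite the multipliers as in Step 2 and return to that step. Otherwise, if $(g^k)^{\mathrm T}d^k\ge-\theta_j\|g^k\|\|d^k\|$, replace $d^k$ by $-g^k$. In the remaining case, rescale $d^k$ by a positive factor that moves its norm to the nearest point of $[\beta_j^{\min}\|g^k\|,\beta_j^{\max}\|g^k\|]$.

*Step 7. (Line search)* Beginning with $t=1$, test

$$\Phi_j(x^k+td^k)\le\Phi_j(x^k)+0.001\,t\,(g^k)^{\mathrm T}d^k, \tag{8}$$

replacing each rejected $t$ by a number in $[\sigma_1t,\sigma_2t]$. With the first accepted value $t_k$, put

$$x^{k+1}=x^k+t_kd^k,\qquad \lambda^{k+1}=\lambda^k+t_k(\lambda^+-\lambda^k),\qquad z^{k+1}=z^k+t_k^z(z^+-z^k),$$

where $t_k^z$ is the largest number in $(0,1]$ that gives $z^{k+1}\ge(1-\tau_j)z^k$. Increase $k$ by one and return to Step 2.

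We say that outer iteration $j$ *ends* when (6) is met. About the directions we need only two facts. First, $d^k=0$ exactly when $g^k=0$. Second, by Step 6, a direction that reaches Step 7 satisfies

$$(g^k)^{\mathrm T}d^k\le-\min\{\theta_j,1\}\|g^k\|\|d^k\|,\qquad \|d^k\|\ge\beta_j^{\min}\|g^k\|>0. \tag{9}$$

**Lemma 3.1.** *Every line search is finite, and $x^k,z^k\in\mathbb{R}^n_{++}$ throughout the run.*

*Proof.* Assume inductively that $x^k,z^k\in\mathbb{R}^n_{++}$. As $t\downarrow0$, the quotient $[\Phi_j(x^k+td^k)-\Phi_j(x^k)]/t$ tends to $(g^k)^{\mathrm T}d^k$, which is negative by (9). Hence (8) holds for all small $t>0$. The accepted point has a finite value of $\Phi_j$, so it is positive. Since $0<\tau_j<1$, the step $t_k^z$ exists and $z^{k+1}$ is positive. Formula (4) also gives a positive $z$. ∎

The next lemma contains all the analysis.

**Lemma 3.2.** *If the iterates $x^k$ are bounded, every outer iteration that begins also ends.*

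*Proof.* Suppose that outer iteration $j$ never ends, and drop the index $j$. The case $d^k=0$ does not occur in it, since it would lead to (6). So there is $k_0$ such that every iteration $k\ge k_0$ fails (6) and executes Step 7. For these $k$ we have $\|g^k\|>\delta$. With $c=\min\{\theta,1\}\delta$, (9) gives

$$(g^k)^{\mathrm T}d^k\le-c\|d^k\|,\qquad \|d^k\|\ge\beta^{\min}\delta, \tag{10}$$

and then (8) gives

$$0.001\,c\,\|x^{k+1}-x^k\|\le\Phi(x^k)-\Phi(x^{k+1}). \tag{11}$$

The right-hand side telescopes and $\Phi$ is bounded below on the iterates, so $\sum_k\|x^{k+1}-x^k\|<\infty$. Thus $x^k$ converges to a point $\bar x$. This point lies in $\mathbb{R}^n_{++}$ because $\Phi(x^k)\le\Phi(x^{k_0})$.

Since $t_kd^k\to0$ while $\|d^k\|\ge\beta^{\min}\delta$, the unit step is rejected for all large $k$. The last rejected step $\bar t_k$ is at most $t_k/\sigma_1$, so $\bar t_kd^k\to0$. The segment from $x^k$ to $x^k+\bar t_kd^k$ therefore shrinks to $\bar x$ and eventually lies in $\mathbb{R}^n_{++}$. By the mean value theorem, the rejection of $\bar t_k$ means that $\nabla\Phi(\xi^k)^{\mathrm T}d^k>0.001(g^k)^{\mathrm T}d^k$ for some $\xi^k$ on this segment. By (10),

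$$[\nabla\Phi(\xi^k)-\nabla\Phi(x^k)]^{\mathrm T}d^k>-0.999\,(g^k)^{\mathrm T}d^k\ge0.999\,c\,\|d^k\|.$$

Hence $\|\nabla\Phi(\xi^k)-\nabla\Phi(x^k)\|>0.999\,c$ for all large $k$. This is impossible, since both gradients converge to $\nabla\Phi(\bar x)$. ∎

We can now state the main result. Let $J$ be the least nonnegative integer such that $5^{-J}\delta_0\le\varepsilon$.

**Theorem 3.3.** *Assume that the iterates $x^k$ are bounded. Then $k(j)$ exists for every $j$ reached by Algorithm 1. For each such $j\ge J$, the criterion (2) holds at Step 3 if and only if $\|h(x^{k(j)})\|_\infty\le\varepsilon$. In particular, if this inequality holds for infinitely many $j$, then (2) holds at some iterate.*

*Proof.* The index $k(j)$ exists by Lemma 3.2. At Step 3 the multipliers are given by (4), so (5) applies. By (6) and the definition of $\delta_j$, the first and third entries of the maximum in (5) are at most $\delta_j$. By (7), $\delta_j\le5^{-j}\delta_0\le\varepsilon$ for $j\ge J$. Thus (2) reduces to $\|h(x^{k(j)})\|_\infty\le\varepsilon$. ∎

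The last assertion of Theorem 3.3 is Theorem 4.4 of [4]. Its hypothesis of infinitely many $j$ is naturally read for a run that continues past Step 3, and the proof applies to such a run unchanged. For the algorithm as written, the conclusion is that it stops at the latest at the first almost feasible outer iterate with $j\ge J$. Some feasibility hypothesis is unavoidable, as problem (1) may be infeasible.

The backtracking rule is left unspecified in [4]. The proofs there use that the trial steps tend to zero unless one is accepted, and that $\bar t_k\to0$ whenever $t_k\to0$. These two properties suffice here too. Indeed, in Lemma 3.2 we have $t_k\to0$, and $\|d^k\|\le\beta^{\max}\|g^k\|$ is bounded because $x^k\to\bar x$. So again $\bar t_kd^k\to0$.

## 4. Termination without a bound on the iterates

A lower bound on $f$ does not give a lower bound on $\Phi_{\rho,\mu}$, because the logarithmic terms tend to $-\infty$ at infinity. For example, if $f(x)=\exp(-x_1)$ and $h(x)=x_2-1$, every level set of $\Phi_{\rho,\mu}$ is unbounded and there is no stationary point. The difficulty is avoided in [9] by using nonnegative barriers. In [13], for a different method, the decrease of the logarithmic terms is estimated along the iterations. Here it is enough to observe that the decrease guaranteed by (11) is linear in the distance travelled.

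**Corollary 4.1.** *Lemma 3.2 and Theorem 3.3 remain true if boundedness of the iterates is replaced by the assumption that $f(x^k)\ge f_{\mathrm{low}}$ for some $f_{\mathrm{low}}\in\mathbb{R}$ and all $k$.*

*Proof.* Suppose that an outer iteration never ends. Inequality (11) was obtained without boundedness, so it holds for all $k\ge k_0$. Let $L_k=\sum_{i=k_0}^{k-1}\|x^{i+1}-x^i\|$. No coordinate of $x^k$ exceeds $\|x^{k_0}\|+L_k$. Summing (11) and using (3), we obtain

$$0.001\,c\,L_k\le\Phi(x^{k_0})-\Phi(x^k)\le\Phi(x^{k_0})-f_{\mathrm{low}}+n\mu\log(\|x^{k_0}\|+L_k).$$

Since the logarithm grows sublinearly, $L_k$ is bounded. The iterates are then bounded, and Lemma 3.2 gives a contradiction. The proof of Theorem 3.3 uses boundedness only through that lemma. ∎

The new assumption is weaker than the original one, since $f$ is continuous. It holds for every run whenever $f$ is bounded below on the orthant, and in that case it can be checked before the algorithm is started.

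## 5. Conclusions

The termination theorem of [4] follows from the identity (5) and the inequality (11). The identity shows that, from outer iteration $J$ on, only infeasibility can prevent the method from stopping. The inequality shows that an endless inner loop would converge when the iterates are bounded, or merely when their objective values are bounded below. Backtracking rules out such convergence.

The argument gives no bound on the number of inner iterations, and it does not guarantee that almost feasible points are found. It uses the Newton directions only through (9) and the fact that they vanish exactly when the gradient does. Under the same assumptions, it therefore applies to any quasi-Newton or inexact directions with these two properties.
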